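# Training SVMs at the Optimal Rate with Subgradients Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bundle methods such as BMRM see a training set only through the value and a subgradient of the empirical risk. In the worst case they make $\Theta(1/\varepsilon)$ such calls, and faster rates for SVMs have relied on opening this black box. We show that this is unnecessary. For every $\delta>0$ we give a randomized solver which uses only the oracle of BMRM and reaches accuracy $\varepsilon$ in $O(\varepsilon^{-1/3-\delta})$ calls, whatever the number of examples or features. It applies to linear predictors with any convex Lipschitz loss. We also show that every randomized SVM solver needs $\Omega(\varepsilon^{-1/3})$ calls, even if it may multiply the data matrix and its transpose by arbitrary vectors. The exponent $1/3$ is therefore exact.

## 1 Introduction

Given examples $x_1,\dots,x_n\in\mathbb R^d$ of norm at most $R$, a linear predictor is trained by minimizing

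$$J(w)=\frac\lambda2\|w\|^2+R_{\rm emp}(w),\qquad R_{\rm emp}(w)=\frac1n\sum_{i=1}^n l_i(\langle x_i,w\rangle),\tag{1}$$

where each $l_i$ is convex and 1-Lipschitz. The binary SVM has $l_i(a)=[1-y_ia]_+$ with $y_i=\pm1$. A point is $\varepsilon$ accurate if $J(w)\le\min J+\varepsilon$. We write $\kappa=R^2/(\lambda\varepsilon)$.

SVM-Perf [4] and BMRM [3] access the data through a *subgradient oracle*, which maps $w$ to $R_{\rm emp}(w)$ and one element of $\partial R_{\rm emp}(w)$. BMRM makes $O(\kappa)$ calls. Saha, Zhang and Vishwanathan [1, 2] showed that its $1/\varepsilon$ rate is tight. They then obtained $O(\kappa^{1/2})$ iterations by applying Nesterov's method [5] to the dual, which requires access to the individual examples. They expected their lower bound to extend to all primal subgradient based solvers.

The rate with access to the data has since been improved. For the hard margin problem with margin $\gamma$, the deterministic complexity is $\tilde\Theta(\gamma^{-2/3})$ matrix-vector products [6, 7], which corresponds to $\kappa^{1/3}$. For the subgradient oracle, recent work on nondual geometries [8, 9, 10] yields $\tilde O(\kappa^{1/2})$ calls when the data covariance is known. Those methods use only a convex set containing the subgradients. They do not use the fact that the risk is a sum over examples.

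In this paper we determine the exponent for the subgradient oracle.

**Theorem 1.** *For every $\delta>0$ there is a randomized solver with the following property. Given $R,\lambda,\varepsilon$ with $\kappa\ge1$ and a subgradient oracle for any problem (1), it makes $O_\delta(\kappa^{1/3+\delta})$ calls and returns an $\varepsilon$ accurate point with probability at least $0.99$.*

**Theorem 2.** *Let $\lambda\le R^2/12$, $\varepsilon\le1/6$, and let $\kappa$ be large. Suppose a randomized solver returns an $\varepsilon$ accurate point with probability at least $2/3$ on every binary SVM, and accesses the data only through products with the data matrix or its transpose. Then it needs $\Omega(\kappa^{1/3})$ products in the worst case.*

An oracle call costs two products, so the subgradient complexity of SVM training is $\kappa^{1/3+o(1)}$. Smoothed losses, dual variables and the individual margins cannot improve the exponent.

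We borrow several ideas: randomized smoothing [13], acceleration by line search [14], the AdaGrad metric [15], perturbed leaders and Steiner points [16, 17], and refreshing reference points at random times [18]. The lower bound adapts the Gaussian corner argument of [12]. The new ingredient is a hierarchy of small samples of perturbations, which are kept from step to step and adapted to the steps taken.

## 2 Preliminaries

We write $\|v\|_P^2=v^\top Pv$ and $[a]_+=\max(a,0)$. To *evaluate* a convex function $F$ at $a$ is to compute $F(a)$ and a subgradient $\nabla F(a)$. Its Bregman divergence is $D_F(w,a)=F(w)-F(a)-\langle\nabla F(a),w-a\rangle$.

**Definition 3.** A *kink* is an affine function $u(w)=\langle x_u,w\rangle-c_u$ with $\|x_u\|=1$. A *ridge sum* is a function

$$F(w)=F(0)+\langle b,w\rangle+\int\big(|u(w)|-|c_u|\big)\,d\nu(u),$$

where $\nu$ is a finite nonnegative measure on kinks. A *multiplier* is a bounded function $\alpha$ of the kink. It *represents* the vector $b+\int\alpha(u)x_u\,d\nu$.

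Every subgradient at $w$ is represented by $\alpha(u)=\operatorname{sgn}u(w)$, for suitable values of $\operatorname{sgn}0$ in $[-1,1]$. Integrating against $l_i''/2$ shows that $R_{\rm emp}$ is a ridge sum whose measure has mass at most $R$.

For a point $a$, a vector $h$ and $|\gamma|\le1/2$, put

$$F^{\gamma,h}(w)=(1+\gamma)\,F\Big(\frac{w+\gamma a+h}{1+\gamma}\Big).\tag{2}$$

This replaces each kink $u$ by the shifted *copy* $u+\gamma u(a)+\langle x_u,h\rangle$. It is evaluated by one evaluation of $F$.

The next two lemmas are proved in Appendix A.

**Lemma 4.** *Suppose $c_1I\preceq G_t\preceq c_2I$, $G_{t+1}\succeq G_t+b_tb_t^\top$ and $\|G_t^{-1/2}b_t\|\le1$ for all $t$. Then every unit vector $x$ satisfies $\sum_t\langle x,G_t^{-1/2}b_t\rangle^2\le(4+\ln(c_2/c_1))^2$.*

**Lemma 5.** *Let $T$ be large and $\varphi(a)=a-|a|/2$. In each of at most $T$ rounds a learner sees a positive definite $P_t\succeq P_{t-1}$ with $\operatorname{tr}P_t\le3\Gamma$. It picks $z_t$ in the unit ball and receives $q_t$ with $\|q_t\|^2_{P_t^{-1}}\le\Gamma/T$. There is a learner which guarantees, for all $\|w\|\le1$,*

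$$\sum_t\varphi(\langle q_t,z_t-w\rangle)\le9\Gamma\ln T/\sqrt T .$$

## 3 Lower Bounds

*Proof of Theorem 2.* Rescale so that $R=2$, and let $N=\lfloor(10^7\lambda\varepsilon)^{-1/3}\rfloor$. Let $\mathcal D_0$ be the law of an $N\times N$ standard Gaussian matrix $A$. To obtain $\mathcal D_1$, set the last row to zero and multiply on the left by a uniformly random orthogonal matrix. Both laws are invariant under orthogonal maps on either side, and hence under transposition.

We first show that the laws are hard to distinguish. Consider a query $Av$. In orthonormal bases starting with the directions of $v$ and $Av$,

$$A=\begin{pmatrix}\chi&g^\top\\0&A'\end{pmatrix}.$$

Under $\mathcal D_i$, the variable $\chi^2$ is chi-squared with $N-i$ degrees of freedom, $g$ is standard Gaussian, the direction of $Av$ is uniform, and $A'$ has law $\mathcal D_i$ in dimension $N-1$. These four objects are independent. Reveal all but $A'$. Any later product with $A$ or $A^\top$ reduces to one product with $A'$ or its transpose, so the argument repeats.

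The relative entropy between chi-squared laws with $r+1$ and $r\ge2$ degrees of freedom is at most $1/(2r)$. By Pinsker's inequality, the transcripts of $N/50$ products under the two laws are within total variation distance $0.1$.

The training set lies in $\mathbb R\times\mathbb R^N$ and has all labels $+1$. It consists of the points $(1,A^\top\sigma/(3N))$ for $\sigma\in\{\pm1\}^N$, and $2^{N-1}$ copies of $(3\lambda-1,e_1/(50N))$. All norms are at most 2 when $\|A\|\le3\sqrt N$. Using $[a-b]_++[a+b]_+\ge a+|b|$ and Khintchine's inequality $\mathbb E|\langle\sigma,v\rangle|\ge\|v\|/\sqrt2$, we get

$$J(w_0,w)\ge J_0+\frac\lambda2\|w\|^2+\frac{10\|Aw\|-w_1}{150N},\qquad J_0=\frac23-\frac\lambda2 .$$

Equality holds if $w_0=1$, $Aw=0$ and $w_1\le50N$.

Under $\mathcal D_1$, with probability at least $0.9$, we have $\|A\|\le3\sqrt N$ and a unit null vector with first coordinate at least $0.1/\sqrt N$. Scaling it to $w_1=300N\varepsilon$ shows that $\min J<J_0-\varepsilon$. So with probability at least $0.6$ the output satisfies $\|Aw\|<0.1w_1$, which one further product verifies.

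Under $\mathcal D_0$ the distance from the first column to the span of the others is the modulus of a standard Gaussian. Such a $w$ therefore exists with probability at most $0.08$. Hence the solver needs more than $N/50-1$ products. ∎

## 4 An algorithm with convergence rate $O(\varepsilon^{-1/3-\delta})$

It suffices to solve a normalized problem.

**Proposition 6.** *Fix an integer $L\ge2$, and let $0<\rho\le1$. Let $f$ be a 1-Lipschitz ridge sum of mass at most 1 with $f(0)=0$. There is an algorithm which makes $O_L(\rho^{-2/3-O(1/L)})$ evaluations and has the following guarantee. If $f(w^*)\le-2\rho$ for some $\|w^*\|\le1$, then with probability at least $1/2$ it returns $y$ with $\|y\|\le2$ and $f(y)\le-\rho$.*

*Proof of Theorem 1.* Suppose $J(w_0)\le J(0)$ and $J(w_0)-\min J\le\Delta$. This holds initially with $w_0=0$ and $\Delta=R^2/(2\lambda)$, and it implies $\lambda\|w_0\|\le2R$. Put $D=\frac1{32}\sqrt{2\Delta/\lambda}$ and

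$$f(w)=\frac{R_{\rm emp}(w_0+Dw)-R_{\rm emp}(w_0)+\lambda D\langle w_0,w\rangle}{3RD},\qquad\rho=\frac{\Delta}{384RD}.$$

If the gap at $w_0$ is at least $\Delta/2$, then moving $1/32$ of the way to the minimizer gives a valid $w^*$. A successful run then lowers $J$ by at least $\Delta/128-2\lambda D^2=\Delta/256$.

We move $w_0$ only when $J$ decreases. After $O(\log2\kappa)$ runs the gap is at most $\Delta/2$, except with probability $0.001/\kappa$. There are $O(\log2\kappa)$ halvings, and $1/\rho=O(\sqrt\kappa)$ in each. Take $L$ large. ∎

We now construct the algorithm. If $f$ were smooth, gradient steps and line searches would supply a stream of small gradients which separate the learner's points from $w^*$. Lemma 5 limits the length of such a stream to about $\rho^{-2/3}$. Random perturbation makes $f$ smooth, but an accurate gradient needs too many samples.

We therefore use a small sample and keep it. Each step direction is added to the perturbations. If the step ran into kinks of the sample, this raises the sample average. The sample average of a ridge sum stays close to its mean, so this cannot happen often, unless the motion of the iterate lowers the average again. Damping terms make such motion pay. Their own kinks are handled by the next level.

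**Parameters.** The subgradient method handles $\rho$ above any constant, so we assume that $\rho$ is small in terms of $L$. Constants $c,C$ depend only on $L$. Let $T$ be the least integer with $KT^{-3/2}\le\rho$, where $K=T^{1/(L+1)}$. Set

$$\beta=K^{-1/(20L)},\quad W_\ell=T/K^\ell,\quad\Gamma=\sqrt K,\quad\eta=\beta^{9L}\rho,\quad\tau=\frac1{\beta T},\quad\zeta=T^{-40L}.$$

Let $k=\ln T$ and $Q=800L^2(L+1)$, so that $\beta^Q=\zeta$. Let $s=k^{-Q-1}$, and let $p_0,\dots,p_Q$ be probabilities proportional to $\beta^j$. Any fixed power of $k$, such as $1/s$, is $o(1/\beta)$.

**Levels.** Level $\ell\in\{0,\dots,L\}$ holds a ridge sum $F_\ell$ with measure $\nu_\ell$, an *anchor* $a_\ell$, a matrix $\Sigma_\ell$, and $M=\lceil K^5\rceil$ *particles* $(\gamma_i,h_i)$.

When a level is opened, $\Sigma_\ell=0$ and the particles are drawn independently, with $\gamma_i$ uniform on $[-2s_\ell,2s_\ell]$ and $h_i\sim\mathcal N(0,\sigma_\ell^2I)$. Here $(s_0,\sigma_0)=(0,\beta^3\rho)$, and $(s_\ell,\sigma_\ell)=(s,\zeta)$ for $\ell\ge1$. To *widen* the level by $\Sigma'$, add $\Sigma'$ to $\Sigma_\ell$ and add an independent $\mathcal N(0,\Sigma')$ vector to each $h_i$.

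Using (2) with $a=a_\ell$, a particle defines the function

$$\sum_{j=0}^Q\frac{p_j}2\Big(F_\ell^{\,k^j\gamma,\,k^jh}+F_\ell^{-k^j\gamma,\,-k^jh}\Big).$$

We call $j$ the *scale*. We use three averages of this function:

- $\hat F_\ell$ is the average over the first $m=\lceil\beta^{-7}\rceil$ particles.
- $\bar F_\ell$ is the average over all $M$ particles.
- $\tilde F_\ell$ is the expectation over uniform $\gamma$ and $h\sim\mathcal N(0,\sigma_\ell^2I+\Sigma_\ell)$. It is needed only in the analysis.

Level 0 has $F_0=f$ and $a_0=0$. Let $\mathcal A$ be the set of powers of two in $[\beta^{-3},K^{2/3}]$. To *open* level $\ell\ge1$ at $a$, set $a_\ell=a$, set a *credit* $\mu^{(\ell)}=0$, and define

$$F_\ell=\hat F_{\ell-1}+U_\ell,\qquad U_\ell(w)=\sum_{A\in\mathcal A}\frac{D_{\hat F_{\ell-1}}\big(a+A(w-a),\,a\big)}{\beta^2A^2},$$

$$\psi_\ell=\nabla\bar F_{\ell-1}(a)-\nabla\hat F_{\ell-1}(a),\qquad V_\ell(w)=2|\langle\psi_\ell,w-a\rangle| .$$

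The same subgradient $\nabla\hat F_{\ell-1}(a)$ is used in both lines.

A kink of $F_{\ell-1}$ thus has two kinds of *children* in $F_\ell$. The first are its copies $u'$, of total weight 1. The second are the amplified copies $u'(a)/A+\langle x_u,w-a\rangle$, each with $\beta^{-2}/A$ times the weight of $u'$. Their total weight is some $\varpi\le2\beta$. So every $\nu_\ell$ has mass at most 2.

**Search.** The algorithm descends on $\mathcal M=\bar F_L+\sum_{\ell\ge1}V_\ell$, which is $C$-Lipschitz. Given $P$, write $g=g^\parallel+g^\perp$, where $g^\parallel$ is the $P^{-1}$-orthogonal projection of $g$ onto the span of $\psi_1,\dots,\psi_L$.

**Lemma 7.** *Let $(\Gamma/T)I\preceq P\preceq2\Gamma I$ and $\|z-a_1\|\le4$. With $O(\log T)$ evaluations of $\mathcal M$ one can find a point $y=w+\vartheta(z-a_1)+e$, with $0\le\vartheta\le\tau$ and $\|e\|=o(1)$, and a convex combination of cutting planes of $\mathcal M$, with slope $g$, such that the combination is within $\zeta^3$ of $\mathcal M$ at $y$ and*

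$$\mathcal M(y)\le\mathcal M(w)-\tau[\langle g,a_1-z\rangle]_+-\frac\eta2\|g^\parallel\|^2_{P^{-1}}-\frac{\|e\|_P^2}{2\eta}+\zeta^3.\tag{3}$$

*Proof.* Minimize $\mathcal M(y)+\|e\|_P^2/(2\eta)$ over $\vartheta\in[0,\tau]$ and $e$ in the unit ball of $\operatorname{span}\{P^{-1}\psi_\ell\}$. The dimension is at most $L+1$, so the ellipsoid method [11] attains accuracy $\zeta^3$ in $O(\log T)$ evaluations.

Its run is unchanged if $\mathcal M$ is replaced by the maximum of the cuts it has seen. Hence the value at $y$ is also within $\zeta^3$ of the minimum for this model. Since $\eta T=o(1)$, near-minimizers of both problems have $\|e\|=o(1)$. By the optimality conditions for the model, some convex combination of the cuts gives the same minimum. That combination is within $\zeta^3$ of $\mathcal M$ at $y$, and computing its minimum gives (3). ∎

**Algorithm 1.** Set $w=0$ and $G=(\Gamma/T)^2I$, and open all levels at 0. For $t=1,\dots,T$:

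1. Put $P=G^{1/2}$ and obtain $z$ from the learner of Lemma 5.
2. Compute $y$ and $g$ by Lemma 7. If $\|y\|>2$, give up. If $f(y)\le-\rho$, return $y$.
3. Put $\theta=\min\{1,\sqrt{\Gamma/T}/\|g\|_{P^{-1}}\}$ and $v=-\theta\eta P^{-1}g^\perp$.
4. If $\theta<1$, put $\mu=0$. Otherwise put $\mu=\min\{1,\ \zeta+\beta^{-1/2}\min_\ell\mu^{(\ell)}\}$. Send $\mu g$ to the learner, and add $\theta^2(gg^\top+g^\perp g^{\perp\top})$ to $G$.
5. Draw $\ell\in\{0,\dots,L,\infty\}$ with $\Pr(\ell\le j)=1/W_j$ for $0\le j\le L$.
   - If $\ell=\infty$, set $w=y+v$ and widen level $L$ by $vv^\top$.
   - If $1\le\ell\le L$, *commit* with probability $1-\beta$ and *roll back* otherwise.
     - To commit, set $w=y$, open levels $\ell,\dots,L$ at $w$, and set $\mu^{(\ell)}=\mu$.
     - To roll back, draw a power of two $\Lambda\in[1,T^{10}]$ with probability proportional to $\Lambda^{-2}$. Widen level $\ell-1$ by $\beta^{-10}\Lambda^2\Sigma_\ell$. Set $w=a_\ell$ and open levels $\ell,\dots,L$ at $w$.
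   - If $\ell=0$, give up.

By concavity, each step raises $\operatorname{tr}G^{1/2}$ by at most $\Gamma/T$. Hence $(\Gamma/T)I\preceq P\preceq2\Gamma I$ and $\|v\|\le\eta$. The matrices $P$ increase, because the square root is operator monotone.

We run the learner in $\mathbb R^{2T}$, where $\operatorname{tr}P\le3\Gamma$. Coordinates are assigned by Gram–Schmidt as the vectors $g,g^\perp$ arrive. By symmetry, the learner of Appendix A outputs zero in the unassigned coordinates.

An evaluation of $F_\ell$ takes $O(m\log T)\le\beta^{-8}$ evaluations of $F_{\ell-1}$. The whole run therefore makes $O(TK^6)=O(\rho^{-2/3-O(1/L)})$ evaluations of $f$.

### 4.1 Convergence Rates

Call a step *active* if it passes line 2. If the algorithm stops before drawing $\ell=0$, we continue it in the analysis with idle steps, having $y=w$ and $g=e=0$, until it draws $\ell=0$. The expected number of steps is then $T$.

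An *episode* of level $j$ runs from its opening to the next draw $\ell\le j$. Quantities in sums over $t$ are taken just before the draw. An error term is *negligible* if its sum over all steps has expected modulus $O(T^{-5})$. We omit such terms. Appendix B lists their sources.

The draws are independent of the past, which gives the following **renewal rule**. Let $Z_t\ge0$ be known before the draw. Suppose that a commit at level $\ell$ in step $t$ charges $Z_t$ to every later step, up to the next outcome in some fixed class. If that class is at least as likely as the commit, the expected total charge is at most $\mathbb E\sum_tZ_t$.

Define

$$N_\ell=\tilde F_\ell-F_\ell\ge0,\qquad\Phi_\ell=\hat F_\ell-\tilde F_\ell,\qquad S_\ell=N_\ell+U_\ell+V_\ell,$$

with $S_0=N_0$, and put $a_{L+1}=y$. The next three lemmas are proved in Appendices B, C and D. The first says that the damping terms pay for any fall of the sampling error $\Phi$.

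**Lemma 8.** *For $1\le\ell\le L$ and $\|w\|\le3$,*

$$\Phi_{\ell-1}(w)-\Phi_{\ell-1}(a_\ell)\ge-\tfrac12(U_\ell+V_\ell)(w)-K^{-5/4}N_{\ell-1}(a_\ell).$$

The second gives the descent estimate that one would expect for a smooth function.

**Lemma 9.** *Let $\delta_t=\tau[\langle g,a_1-z\rangle]_++\eta\theta^2\|g\|^2_{P^{-1}}+\|e\|_P^2/\eta$. Then*

$$\mathbb E\sum_t\delta_t\le C\rho,\qquad\mathbb E\sum_tS_0(a_1)\le CT\sigma_0,\qquad\mathbb E\sum_tS_\ell(a_{\ell+1})\le CW_\ell\,\rho\quad(\ell\ge1).$$

The vector $g$ is a signed combination of subgradients of $f$, so it need not give a valid cut. To measure the defect, let $u^*$ be the value at $w^*$ of the kink of $f$ from which $u$ descends. Let $\tilde\alpha_\ell(w)$ be the multiplier which gives each kink of $F_\ell$ the expected sign of its copies at $w$. Put

$$\mathcal X_\ell(\alpha)=\int(|u^*|-\alpha u^*)\,d\nu_\ell,\qquad X_\ell(w)=\mathcal X_\ell(\tilde\alpha_\ell(w))\ge0 .$$

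**Lemma 10.** *At every active step,*

$$\langle g,a_1-w^*\rangle\ge\rho+\sum_{\ell<L}\big(cX_\ell(y)-3\beta X_\ell(a_{\ell+1})\big)-\frac C{s\beta}\sum_{\ell=0}^L\Big(\frac{K^{2/3}}s\Big)^\ell S_\ell(a_{\ell+1}).$$

*Proof of Proposition 6.* Let $\mu_t$ be the weight in step $t$, and $\mu_t=0$ in idle steps. A positive credit $\mu^{(\ell+1)}$ was set by a commit at level $\ell+1$ in some step $t'$. During the resulting episode, $X_\ell(a_{\ell+1})$ equals the value that $X_\ell(y)$ had in step $t'$. The renewal rule gives

$$\mathbb E\sum_t\mu_tX_\ell(a_{\ell+1})\le\beta^{-1/2}\,\mathbb E\sum_t\mu_tX_\ell(y).\tag{4}$$

By Lemma 9, the last term of Lemma 10 and the term $[\langle g,a_1-z\rangle]_+$ each have expected sum $O(\beta T\rho)$.

The function $\varphi$ is increasing and positively homogeneous, and $\varphi(a-b)\ge a/2-3b/2$ for $a,b\ge0$. Insert Lemma 10 into Lemma 5. By (4), the $X$ terms have nonnegative expected total. Therefore

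$$\frac\rho2\,\mathbb E\sum_t\mu_t\le\frac{9\Gamma\ln T}{\sqrt T}+O(\beta T\rho)=O(\beta T\rho).\tag{5}$$

Next we show that few active steps have $\mu_t<1$. Let $n_r$ be the expected number of active steps with $\mu_t<\min\{1,\zeta\beta^{-r/2}\}$. A step with $\theta<1$ has $\delta_t\ge\eta\Gamma/T$, so $n_0=O(\beta T)$.

The episodes of level $\ell$ that were not opened by a commit at that very level contain at most $3\beta T$ steps in expectation. The renewal rule then gives

$$n_{r+1}\le n_0+L(n_r+3\beta T).$$

Thus $n_{2Q}=O(\beta T)$. Together with (5), this bounds the expected number of active steps by $O(\beta T)$. So the probability of completing $T$ active steps, or of drawing $\ell=0$ in one of them, is $O(\beta)$.

It remains to exclude $\|y\|>2$. With probability $1-o(1)$, every episode of level 1 in the first $T$ steps is shorter than $\beta T=1/\tau$. Each $y$ is then a convex combination of $a_1$ and points $z$, plus some vectors $e,v$ from that episode. By induction, $\|y\|\le1+\sum_t(\|e\|+\|v\|)$.

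We have $\|v\|\le\eta$ and $\|e\|^2\le T\eta\delta_t$. By Cauchy–Schwarz and Lemma 9, the active steps contribute $O(T\rho)=o(1)$ to this sum in expectation. The stopping step contributes $o(1)$. So the algorithm returns a point with probability $1-o(1)$. ∎

### 4.2 Other Losses

The solver is never told the losses $l_i$. Theorem 1 therefore covers support vector regression, quantile regression and logistic regression. It also covers the pairwise ranking loss, with differences of examples in place of examples. Taking $\lambda=\varepsilon/D^2$, it comes within $2\varepsilon$ of the least risk of any predictor of norm at most $D$ in $(RD/\varepsilon)^{2/3+o(1)}$ calls.

## 5 Discussion and Conclusions

The $1/\varepsilon$ rate of BMRM on SVMs comes from the way it chooses its queries. Its oracle supports the exponent $1/3$, and arbitrary products with the data matrix support nothing better. The expectation of [1] thus fails for SVMs when subgradients of the full risk are available. Our results do not concern solvers such as Pegasos when they read one example at a time.

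We have counted only oracle calls. The learner computes Gaussian expectations, and the constants grow very quickly with $1/\delta$, so we do not propose Algorithm 1 as a practical solver. Two questions remain: whether the factor $\kappa^{o(1)}$ can be removed, and whether a deterministic solver can attain the same exponent for the hinge loss.

## Appendix

### A The metric and the learner

*Proof of Lemma 4.* For $r>0$ let $n_t(r)=(G_t+rI)^{-1}b_t$. The Sherman–Morrison formula gives

$$n_tn_t^\top\preceq2\big[(G_t+rI)^{-1}-(G_{t+1}+rI)^{-1}\big].$$

Summing yields $\sum_t\langle x,n_t(r)\rangle^2\le2c_2/((r+c_1)(r+c_2))$. Also $G_t^{-1/2}b_t=\frac1\pi\int_0^\infty n_t(r)r^{-1/2}dr$. By Minkowski's inequality, the square root of the required sum is at most

$$\frac{\sqrt2}\pi\int_0^\infty\sqrt{\frac{c_2}{r(r+c_1)(r+c_2)}}\,dr\le4+\ln\frac{c_2}{c_1}.\qquad∎$$

*Proof of Lemma 5.* Put $Y_t(w)=\langle q_t,w-z_t\rangle$ and $\lambda_0=\sqrt T/(3\Gamma\ln T)$. In round $t$, for $r\in[0,1]$, define

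$$\phi^r(h)=\min_{\|w\|\le1}\Big\{\tfrac12\|w-h\|^2+\lambda_0\sum_{t'<t}\big(Y_{t'}+\tfrac12|Y_{t'}|\big)+r\lambda_0\big(Y_t+\tfrac12|Y_t|\big)\Big\},$$

with minimizer $w^r(h)$. The learner plays $z_t=\mathbb E\,w^0(h)$, where $h\sim\mathcal N(0,P_t/\Gamma)$.

The function $\phi^r$ is convex in $h$, with gradient $h-w^r$. Its derivative in $r$ is $\lambda_0(Y_t+|Y_t|/2)(w^r)$, which has modulus at most 1. Gaussian integration by parts gives

$$\mathbb E\,Y_t(w^r)=-\mathbb E\big[(\phi^r-\phi^0)\,\Gamma\langle q_t,P_t^{-1}h\rangle\big].$$

The last factor is a centered Gaussian with standard deviation at most $\Gamma/\sqrt T$. Truncate it at $\Gamma\ln T/\sqrt T$. With $\bar Y=\int_0^1\mathbb E|Y_t(w^r)|\,dr$, this gives

$$\lambda_0|\mathbb E\,Y_t(w^r)|\le\lambda_0\bar Y/2+1/T.$$

Hence $\mathbb E\phi^1\ge\mathbb E\phi^0-1/T$.

Between rounds the covariance grows, which can only increase $\mathbb E\phi$ by convexity. So the final value of $\mathbb E\phi$ is at least $-1$. For any $\|w\|\le1$ it is at most $2-\lambda_0\sum_t\varphi(\langle q_t,z_t-w\rangle)$. ∎

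### B Sampling estimates and proof of Lemma 8

Fix an episode of level $\ell$ and a kink $u$ of $F_\ell$. Its copies at scale $j$ are $u\pm k^j\xi$, where $\xi=\gamma u(a_\ell)+\langle x_u,h\rangle$. Define its *width* $\omega$ and radii $r_j$ by

$$\omega^2=s_\ell^2u(a_\ell)^2+\sigma_\ell^2+x_u^\top\Sigma_\ell x_u,\qquad r_j=k^{j+1}\omega/4 .$$

Under the law defining $\tilde F_\ell$, the offset $\xi$ is symmetric and has density at most $1/\omega$. Moreover, $\Pr(\xi\ge\omega)\ge1/30$ and $\Pr(|\xi|>r_0)\le e^{-k^2/40}$.

Let $I_\ell$ be the growth of $\omega$ since the level was opened, integrated against $\nu_\ell$. The derivative of $\mathbb E|u+k^j\xi|$ in the Gaussian variance is at most $k^j/\omega$, and $\sum_jp_jk^j\le2$. Hence

$$\text{widening raises }\tilde F_\ell\text{ by at most 4 times the growth of }I_\ell.\tag{6}$$

In particular $N_0\le2\sigma_0+4I_0$ everywhere. For $\ell\ge1$ we have $N_\ell(a_\ell)\le4\zeta$ when the level is opened.

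**Regular kinks.** Call $u$ *regular* if the following hold throughout the episode:

- All particles have $|\xi_i|\le r_0$.
- The empirical distribution function of the first $m$ offsets is uniformly within $\beta^3$ of that of $\xi$.
- The same holds for all $M$ offsets, with error $K^{-2}$.

We claim that $u$ is regular except with probability $e^{-ck^2}$. Each widening adds independent Gaussians of a common, predictable variance to the numbers $\langle x_u,h_i\rangle$. These numbers can therefore be realized as independent Brownian motions, independent of the $\gamma_i$, observed at common random times. The times lie in $[\zeta^2,T^{22L}]$, because a rollback multiplies a variance by at most $T^{21}$.

At a fixed time, the empirical distribution function of $m$ samples errs by more than $a$ with probability at most $2e^{-2ma^2}$ [19]. Apply this bound, its analogue for $M$, and the Gaussian tail bound on a time grid of spacing $\zeta^4$. Except with probability $e^{-ck^2}$, each motion moves by at most $k\zeta^2$ between grid points. The density is at most $1/\zeta$, so the claim follows.

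**Negligible terms.** Consider first a kink of $f$ with $|c_u|>T^{30L}$. Its descendants and their copies keep one sign on the relevant region unless a Gaussian offset exceeds $|c_u|/T^2$. Their widths grow by at most $T^{2-8L}$. By the Gaussian tail bound, such kinks contribute negligibly to every quantity below.

All other kink values are $O(T^{30L+1})$, up to Gaussian tails. Consequently the following are negligible as well: irregular kinks, the tails $|\xi|>r_0$, errors at the scale $j=Q$ (whose weight is at most $\zeta$), and all terms carrying a factor $\zeta$.

**Estimates for one kink.** We now apply the notation to a single kink. All estimates can be integrated against $\nu_\ell$. Sums over $j$ run over $j<Q$.

Let $\chi_j=\mathbf 1[|u(w)|\le2r_j]$. With probability at least $1/30$, the offset at scale $j+1$ is at least $4r_j$. Therefore

$$\sum_jp_jr_j\chi_j\le\frac C\beta N_\ell(w),\qquad1-|\tilde\alpha|\le\sum_jp_j\chi_j\le\frac C\beta(1-|\tilde\alpha|).\tag{7}$$

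For symmetric $\xi$ we have $\mathbb E|u+\xi|-|u|=2\int_{|u|}^\infty\Pr(\xi>a)\,da$. So if a sample has error $\epsilon\in\{\beta^3,K^{-2}\}$, its value at $w$ and its multiplier $\alpha$ satisfy

$$|\text{value}-\tilde F_\ell(w)|\le C\epsilon\sum_jp_jr_j\mathbf 1[|u(w)|\le r_j],\qquad|\alpha-\tilde\alpha|\le C\epsilon\sum_jp_j\chi_j.\tag{8}$$

In particular,

$$|\Phi_\ell|\le N_\ell,\qquad|\alpha-\tilde\alpha|\le C\beta^2(1-|\tilde\alpha|).\tag{9}$$

The combination of cuts from Lemma 7 defines a multiplier $\alpha_L$ on the kinks of $F_L$. It also satisfies (8) and (9) at $y$, with $\epsilon=K^{-2}$. Indeed, the combination is tight up to $\zeta^3$, so its total sign error on copies with $|u'(y)|\ge\zeta^2$ is at most $\zeta$. The other copies have weight $O(K^{-2}p_j\chi_j)$ at scale $j$.

*Proof of Lemma 8.* Write $a=a_\ell$ and drop the index $\ell-1$. Then

$$\Phi(w)-\Phi(a)=-\langle\psi_\ell,w-a\rangle-\Big[D_{\tilde F}(w,a)-D_{\hat F}(w,a)+\langle\nabla\tilde F(a)-\nabla\bar F(a),w-a\rangle\Big].$$

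The first term is at least $-V_\ell(w)/2$. We bound the bracket for one kink and one scale $j$. By symmetry assume $\Delta=u(w)-u(a)>0$. The contribution vanishes unless $[u(a),u(w)]$ meets $[-r_j,r_j]$. In that case regularity and the density bound show that it is at most

$$Cp_j\Delta\big(\min\{\beta^3,k\Delta/r_j\}+K^{-2}\big).\tag{10}$$

Suppose some $A\in\mathcal A$ has $A\Delta\ge8kr_j$, and take the least one. Then (10) is at most $Ck^2p_j\Delta/A$. At least $1/40$ of the sampled copies at scale $j+1$ have their breakpoint at a value of $u$ in $[4r_j,kr_j]$. The amplified move from $u(a)$ to $u(a)+A\Delta$ passes each of these by at least $A\Delta/2$. So this kink contributes at least

$$\frac{p_{j+1}A\Delta}{40\beta^2A^2}=\frac{p_j\Delta}{40\beta A}$$

to $U_\ell(w)$. Since $CQk^2\beta\le1/2$, these cases total at most $U_\ell(w)/2$.

If there is no such $A$, then $\Delta\le16kr_jK^{-2/3}$, and so $|u(a)|\le2r_j$. Now (10) is at most $Ck^3K^{-4/3}p_jr_j$. By (7) these cases total at most $K^{-5/4}N(a)$. ∎

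### C Proof of Lemma 9

Define the finite quantities

$$\mathsf S_\ell=\frac{\mathbb E\sum_tS_\ell(y)}{W_\ell},\qquad\mathsf A_\ell=\frac{\mathbb E\sum_tS_\ell(a_{\ell+1})}{W_\ell},\qquad\mathsf I_\ell=\frac{\mathbb E\sum_tI_\ell}{W_\ell}.$$

An episode of level $\ell$ ends with probability $1/W_\ell$ at each step. So $\mathsf I_\ell$ is also the expected total growth of $I_\ell$ over all episodes.

**Level 0.** Lemma 4 with $b_t=\theta g^\perp$ gives $\sum_t\langle x,v\rangle^2\le C\eta^2k^2$ for every unit vector $x$. Each matrix $vv^\top$ is passed on at most once per level. Each time it is multiplied by a fresh factor of mean at most $C\beta^{-10}k$. So the expected total variance that any level receives in direction $x$ is at most $\beta^{-12L}\eta^2\le\sigma_0^2$. Hence

$$\mathsf I_0\le\sigma_0,\qquad\mathsf A_0\le6\sigma_0.\tag{11}$$

**Anchors.** Let $1\le\ell<L$. Either $a_{\ell+1}=a_\ell$, or $a_{\ell+1}$ is the point $y$ of the last commit at level $\ell+1$ in the current episode of level $\ell$. By (6), $S_\ell$ has since grown by at most $4I_\ell$. The renewal rule gives

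$$\mathsf A_\ell\le\mathsf S_\ell+4\mathsf I_\ell.\tag{12}$$

This is trivial for $\ell=L$.

**Rollbacks.** Consider a rollback at level $\ell\ge1$. For a copy $u'$ in $\hat F_{\ell-1}$, write $b=|u'(a_\ell)|$ and $\varsigma^2=x_u^\top\Sigma_\ell x_u$. Let $Z$ be the integral of $\min\{\varsigma,\varsigma^2/b\}$ over these copies.

As a kink of $F_\ell$, the copy $u'$ has gained width at most $\min\{\varsigma,\varsigma^2/(sb)\}$. Its amplified version has gained at most $A$ times this bound, and has relative weight $\beta^{-2}/A$. Thus $I_\ell\le CkZ/(s\beta^2)$.

The rollback shifts $u'$ by a centered Gaussian of standard deviation at least $\beta^{-5}\Lambda\varsigma$. This never lowers the mean of $|u'(a_\ell)|$, and it raises the mean by at least $c\beta^{-5}\Lambda\varsigma$ if $\Lambda\varsigma\ge b$. The least such $\Lambda$ is drawn with probability at least $c\Lambda^{-2}$. If there is none, then $\varsigma^2/b\le2T^{-10}\varsigma$, which is negligible by the variance bound above. So $\hat F_{\ell-1}(a_\ell)$ rises in conditional expectation by at least

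$$c\beta^{-5}Z\ge\beta^{-2}I_\ell .$$

Now follow $\Phi_{\ell-1}(a_\ell)$ through an episode of level $\ell-1$.

- It starts at no less than $-4\sigma_{\ell-1}$ and ends at no more than $N_{\ell-1}(a_\ell)$, by (9).
- A commit at level $\ell$ lowers it by at most $S_\ell(y)+K^{-5/4}S_{\ell-1}(a_\ell)$, by Lemma 8.
- A rollback at level $\ell$ raises it in conditional expectation by at least $\beta^{-2}I_\ell$, less 4 times the expected growth of $I_{\ell-1}$, by (6).

Such a rollback has probability at least $\beta/(2W_\ell)$ at each step. Summing over the episodes and using $W_{\ell-1}=KW_\ell$ gives

$$\mathsf I_\ell\le C\beta\,(\mathsf I_{\ell-1}+\mathsf A_{\ell-1}+\mathsf S_\ell+\sigma_0).\tag{13}$$

**Energy.** Consider, at the current point,

$$\mathcal E=\tilde F_L+\sum_{\ell\ge1}\big(V_\ell-\Phi_{\ell-1}(a_\ell)\big)=\tilde F_0+\sum_{\ell\ge1}\big(S_\ell+\Phi_{\ell-1}-\Phi_{\ell-1}(a_\ell)\big).$$

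By Lemma 8, the $\ell$th summand on the right is at least $S_\ell/2-K^{-5/4}S_{\ell-1}(a_\ell)$. It is negligible when level $\ell$ has just been opened. The energy changes in four ways.

1. *The search.* Here $\mathcal E$ obeys (3), up to the values of $|\bar F_L-\tilde F_L|$ at $y$ and $w$. By (7) and (8), the first is at most $CK^{-2}\beta^{-1}N_L(y)$. The point $w$ is either a new anchor, where the error is negligible, or $y'+v'$ from the preceding step. In the latter case $|\langle x_u,v'\rangle|\le\omega\le r_j$, so the error is at most $CK^{-2}\beta^{-1}N_L(y')$, with $N_L$ taken after widening. By (6), these errors have expected total at most $K^{-1/4}\mathsf A_L+\mathsf I_L$.

2. *The step to $y+v$.* Since $\langle\psi_\ell,v\rangle=0$, no $V_\ell$ changes. For one kink let $\Delta=|\langle x_u,v\rangle|$ and $\omega'=\sqrt{\omega^2+\Delta^2}$. Its contribution to $D_{\tilde F_L}(y+v,y)$ is at most $\min\{2\Delta,\Delta^2/\omega\}\le C(\omega'-\omega)$. As $\Delta\le\omega'$, (8) gives
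$$|\alpha_L-\tilde\alpha|\Delta\le2(\omega'-\omega)+CK^{-2}\sum_jp_jr_j\chi_j.$$
With (6) and (7), the energy therefore falls by $-\langle g,v\rangle=\theta\eta\|g^\perp\|_{P^{-1}}^2$, up to errors of expected total at most $K^{-1/4}\mathsf A_L+C\mathsf I_L$.

3. *A commit at level $\ell$.* This removes the summands $\ell,\dots,L$. So summand $j$ is removed with probability between $1/(2W_j)$ and $1/W_j$ at each step. We treat the final draw $\ell=0$ as removing all summands.

4. *A rollback at level $\ell$.* This cancels all changes made in the current episode of level $\ell$. By (6), it then adds at most 4 times the growth of $I_{\ell-1}$.

Given the past, each change is later cancelled with probability at most $L\beta\le1/2$. So we may count every decrease with weight $1/2$ and every increase with weight 1. The energy starts at no more than $2\sigma_0$. It ends at $\tilde F_0(y)\ge f(y)\ge-2\rho$, by the test in line 2 and $\|v\|\le\eta$. Therefore

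$$\mathbb E\sum_t\delta_t+\sum_{\ell\ge1}\mathsf S_\ell\le C\rho+C\sum_{\ell\ge0}\big(\mathsf I_\ell+K^{-1/4}\mathsf A_\ell\big).$$

By (11), (12) and (13), the last sum is at most $C\sigma_0+C\beta\sum_{\ell\ge1}\mathsf S_\ell$. The second part is absorbed into the left side. So $\mathbb E\sum_t\delta_t$ and all $\mathsf S_\ell,\mathsf I_\ell,\mathsf A_\ell$ are $O(\rho)$. Together with (11), this proves the lemma. ∎

### D Proof of Lemma 10

The vector $g$ equals the vector represented by $\alpha_L$ plus $\sum_\ell\pi_\ell\psi_\ell$, where $|\pi_\ell|\le2$. We transfer this representation to the kinks of $f$.

For $\ell=L-1,\dots,0$, write $a=a_{\ell+1}$. Let $\hat\alpha$ and $\bar\alpha$ be the multipliers of $\nabla\hat F_\ell(a)$ and $\nabla\bar F_\ell(a)$. Define

$$\alpha_\ell(u)=\hat\alpha(u)+\pi_{\ell+1}(\bar\alpha-\hat\alpha)(u)+\sum_{u'\text{ child of }u}\operatorname{weight}(u')\big(\alpha_{\ell+1}(u')-\operatorname{sgn}u'(a)\big).\tag{14}$$

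By the definitions of $F_{\ell+1}$ and $\psi_{\ell+1}$, the multiplier $\alpha_\ell$ represents the vector of $\alpha_{\ell+1}$ plus $\pi_{\ell+1}\psi_{\ell+1}$. Hence $\alpha_0$ represents $g$. The weighted signs in (14) sum to $(1+\varpi)\hat\alpha$, so by induction $|\alpha_\ell|\le1+C\beta\le2$.

Put $o_\ell=a_\ell$ for $\ell\ge1$ and $o_0=a_1$. Let

$$B_\ell=\int|\alpha_\ell-\operatorname{sgn}u(o_\ell)|\,|u(o_\ell)|\,d\nu_\ell .$$

Since $f(a_1)>-\rho$ at an active step,

$$\langle g,a_1-w^*\rangle\ge f(a_1)-f(w^*)+\mathcal X_0(\alpha_0)-B_0\ge\rho+\mathcal X_0(\alpha_0)-B_0.\tag{15}$$

**The term $\mathcal X_0$.** We have $(1-|\tilde\alpha|)|u^*|\le|u^*|-\tilde\alpha u^*$. So by (9), every sample multiplier $\alpha$ at $w$ has $\mathcal X_\ell(\alpha)=(1\pm C\beta^2)X_\ell(w)$. From (14),

$$\mathcal X_\ell(\alpha_\ell)=\mathcal X_{\ell+1}(\alpha_{\ell+1})-\varpi\mathcal X_\ell(\hat\alpha)+\pi_{\ell+1}\big(\mathcal X_\ell(\bar\alpha)-\mathcal X_\ell(\hat\alpha)\big)\ge\mathcal X_{\ell+1}(\alpha_{\ell+1})-3\beta X_\ell(a).$$

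Similarly $\mathcal X_L(\alpha_L)\ge X_L(y)/2$.

If a copy has $u'(y)u^*\le0$, then after symmetric perturbation this still holds with probability at least $1/2$. Comparing with the multiplier of $\hat F_\ell$ at $y$ gives $X_{\ell+1}(y)\ge X_\ell(y)/4$. Therefore

$$\mathcal X_0(\alpha_0)\ge\sum_{\ell<L}\big(cX_\ell(y)-3\beta X_\ell(a_{\ell+1})\big).\tag{16}$$

**The term $B_0$.** Evaluate $\chi_j$ and $\tilde\alpha$ at $a=a_{\ell+1}$. For $\ell\ge1$ we have $s|u(o_\ell)|\le\omega\le r_j$, and for $\ell=0$ we have $o_0=a$. Both cases give the following alternative:

- If $\chi_j=1$, then $|u(o_\ell)|\le r_j/s$.
- If $\chi_j=0$, then each child $u'$ at scale $j$ has $|u'(a)|\ge sK^{-2/3}|u(o_\ell)|$.

By (7), the sum over children in (14) thus contributes at most $CN_\ell(a)/(s\beta)+K^{2/3}B_{\ell+1}/s$ to $B_\ell$.

By (9), the remaining part of $\alpha_\ell$ (all of it if $\ell=L$) differs from $\operatorname{sgn}u(o_\ell)$ by at most

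$$2|\tilde\alpha-\operatorname{sgn}u(o_\ell)|\le2\sum_jp_j\chi_j+4\cdot\mathbf 1[u(a)u(o_\ell)\le0].$$

The sum over $j$ again contributes at most $CN_\ell(a)/(s\beta)$, and so does the indicator when $\chi_0=1$.

When $\chi_0=0$, the indicator can be nonzero only for $\ell\ge1$. In that case $|u(o_\ell)|\le|u(a)|/s$, while the kink contributes $2|u(a)|$ to $D_{F_\ell}(a,a_\ell)$. By convexity, the term of $U_\ell$ with the smallest $A$ is at least $(\beta/2)D_{\hat F_{\ell-1}}(a,a_\ell)$. Hence $D_{F_\ell}(a,a_\ell)\le3U_\ell(a)/\beta$.

With $B_{L+1}=0$, we have shown that

$$B_\ell\le\frac{K^{2/3}}sB_{\ell+1}+\frac C{s\beta}S_\ell(a_{\ell+1}).$$

Unroll this recursion and substitute it, together with (16), into (15). ∎
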